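\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Mbar}{\overline{M}}
\newcommand{\Mstar}{M^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dec}{\mathsf{dec}^{\mathrm{c}}}
\newcommand{\mdec}{\mathsf{mdec}}
\newcommand{\odec}{\mathsf{odec}}
\newcommand{\EstH}{\mathbf{Est}_{\mathsf{H}}}
\newcommand{\EstI}{\mathbf{Est}_{\mathsf{iid}}}
\newcommand{\EstS}{\mathbf{Est}_{\mathsf{Sq}}}
\newcommand{\Reg}{\mathfrak{M}}
\newcommand{\Risk}{\mathfrak{R}}

\title{Interactive Decision Making at the Price of Classical Estimation}
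\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Decision-Estimation Coefficient (DEC) bounds the minimax regret of an interactive decision making problem from above and below. The two bounds are separated by the cost of estimating the model \emph{online}, which can be linear in the horizon for classes as simple as thresholds. We reduce this gap to the cost of estimating the model from \emph{i.i.d.\ data}, which is governed by VC-type entropy. The reduction is false for the DEC itself. It becomes true once the models are required to agree on the experiments that tell them apart. We prove:
\begin{itemize}
\item a regret lower bound for every model class that recovers the bound given by the constrained DEC and can exceed it by an arbitrarily large factor.
\item a regret upper bound in terms of the same quantity, at a radius set by i.i.d.\ estimation. Online learning enters only through an additive term for predicting mean rewards.
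\item upper and lower bounds on sample complexity that involve no online quantity at all.
\end{itemize}
As a consequence, we characterize learnability for all classes with polynomial uniform entropy, with no assumption of convexity, bounded densities or sup-norm covers.
\end{abstract}

\section{Introduction}

In statistical learning, sample complexity depends on the size of a class as seen through a probability distribution. This is why VC dimension and empirical covering numbers give sharp answers for halfspaces, decision trees and threshold networks, although these classes have no finite cover in the supremum norm.

The general theory of interactive decision making lacks this feature. \citet{fkqr} introduced the Decision-Estimation Coefficient and proved that it determines the minimax regret up to an estimation term, which is $\log|\cM|$ for a finite class and a sup-norm entropy for an infinite one. \citet{fgh} removed the other main discrepancies between the two bounds. What remains is the cost of estimating the model along an adaptively chosen sequence of decisions. This raises two questions.
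\begin{enumerate}
\item \emph{Upper bounds.} Can this cost be replaced by that of classical estimation, and thus by empirical covering numbers? A refinement of this kind is suggested in Section 3.5 of \citet{fkqr}.
\item \emph{Lower bounds.} If not, which source of difficulty does the DEC miss?
\end{enumerate}
We answer the first question negatively for the DEC. We then identify what is missing, and show that the answer is positive for a coefficient that accounts for it.

\subsection{Framework: Decision Making with Structured Observations}

Let $\Pi$ be a countable set of decisions. A \emph{model} $M$ assigns to each $\pi\in\Pi$ a distribution $M(\pi)$ over pairs $(r,o)$, where $r\in[0,1]$ is a reward and $o$ is an observation in a measurable space. The learner knows a class $\cM$ containing the true model $\Mstar$. In rounds $t=1,\dots,T$, it chooses $\pi_t$ and sees $(r_t,o_t)\sim\Mstar(\pi_t)$.

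Write $f^M(\pi)$ for the mean reward, $v_M=\sup_\pi f^M(\pi)$ for the optimal value, and $g^M=v_M-f^M$ for the suboptimality. The \emph{minimax regret} and \emph{minimax risk} are
\[
\Reg(T)=\inf_{\text{algorithms}}\ \sup_{M\in\cM}\E^M\Big[\sum_{t=1}^T g^M(\pi_t)\Big],
\qquad
\Risk(T)=\inf_{\text{algorithms}}\ \sup_{M\in\cM}\E^M\big[g^M(\hat\pi)\big],
\]
where $\hat\pi$ is a decision returned after round $T$. We write $D^2_\pi(M,M')=\int(\sqrt{dM(\pi)}-\sqrt{dM'(\pi)})^2$ for the squared Hellinger distance.

The sharpest form of the main theorem of \citet{fkqr} for general classes is due to \citet{fgh}. It uses the \emph{constrained DEC},
\[
\dec_\eps(\cM)=\sup_{\Mbar\in\mathrm{co}(\cM)}\ \inf_{p\in\Delta(\Pi)}\ \sup_{M\in\cM\cup\{\Mbar\}}
\Big\{\E_{\pi\sim p}\,g^M(\pi)\ :\ \E_{\pi\sim p}D^2_\pi(M,\Mbar)\le\eps^2\Big\}.
\]
Suppressing logarithmic factors and regularity conditions, it reads
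\begin{equation}\label{eq:old}
T\cdot\dec_{\sqrt{1/T}}(\cM)\ \lesssim\ \Reg(T)\ \lesssim\ T\cdot\dec_{\sqrt{\EstH/T}}(\cM)+\sqrt{T\cdot\EstH}.
\end{equation}
Here $\EstH$ is the cumulative Hellinger error of an online estimator of the whole model. An analogous statement holds for $\Risk(T)$.

\subsection{The Majority Decision-Estimation Coefficient}

The DEC lets the learner choose a new experiment for each reference model, and charges only for the most expensive one. It therefore does not see that a single true model may force the learner through a long succession of different experiments. Our coefficient makes each model pay for all of them out of one budget.

A \emph{plan} is a family $(q_M)_{M\in\cM}$ of distributions over $\Pi$. A \emph{prior} is a finitely supported distribution $\mu$ over $\cM$. Given both, define
\[
q_\mu(\pi)=\max\big\{u\ge0:\ \mu(\{M:q_M(\pi)\ge u\})\ge\tfrac12\big\},
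\qquad
V_\mu(\pi)=\tfrac12\,\E_{M,M'\sim\mu}D^2_\pi(M,M').
\]
The coordinatewise median $q_\mu$ collects the experiments that a majority of the prior has budgeted for. We write $|q_\mu|=\sum_\pi q_\mu(\pi)$ for its mass.

\begin{definition}[Majority DEC]
A plan is \emph{$\eps$-coherent} if every prior $\mu$ satisfies
\[
|q_\mu|\ge\tfrac14\qquad\text{or}\qquad\sum_\pi q_\mu(\pi)V_\mu(\pi)>\eps^2 .
\]
The \emph{majority DEC} is
\[
\mdec_\eps(\cM)=\inf_{\eps\text{-coherent }(q_M)}\ \sup_{M\in\cM}\ \E_{\pi\sim q_M}\,g^M(\pi).
\]
\end{definition}

In words, the models may behave differently only if the experiments they have in common are informative. Constant plans are coherent, and $\mdec_\eps$ is non-decreasing in $\eps$. Like the DEC, the coefficient depends only on mean rewards and single-round Hellinger distances, and its definition involves no histories.

\subsection{Contributions}

\begin{itemize}
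\item \textbf{Regret.} Up to logarithmic factors, we prove (Theorems \ref{thm:lower} and \ref{thm:upper})
\begin{equation}\label{eq:new}
T\cdot\mdec_{\sqrt{1/T}}(\cM)\ \lesssim\ \Reg(T)\ \lesssim\ T\cdot\mdec_{\sqrt{\EstI/T}}(\cM)+\EstI+\sqrt{T\cdot\EstS}.
\end{equation}
Here $\EstI$ is the cost of estimating the model from i.i.d.\ data, and $\EstS$ is the cost of online regression for the mean rewards alone. Both are at most $1\vee\EstH$, and both can be $O(\log T)$ when $\EstH$ is polynomial in $T$.
\item \textbf{Sample complexity and learnability.} For the minimax risk, a simpler pairwise coefficient gives bounds separated only by $\EstI$ and logarithmic factors (Theorem \ref{thm:pac}). The same coefficient characterizes learnability whenever the uniform entropy is polynomial (Theorem \ref{thm:learn}).
\item \textbf{A new coefficient is necessary.} The majority DEC dominates the constrained DEC (Proposition \ref{prop:compare}). There are classes with logarithmic uniform entropy and $\dec_\eps\le2\eps^2$ whose minimax regret is linear (Proposition \ref{prop:search}).
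\end{itemize}

\subsection{Organization}
Section \ref{sec:prelim} defines the estimation complexities, and Section \ref{sec:main} states the main results. Section \ref{sec:example} works out the separating example. Related work and open questions follow in Sections \ref{sec:related} and \ref{sec:discussion}. The results of Section \ref{sec:main} are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

Throughout, $T\ge2$, and $C$ denotes an absolute constant that may change from line to line.

\paragraph{Estimation from i.i.d.\ data.}
Fix a known distribution $\nu\in\Delta(\Pi)$. Suppose that an estimator $\widehat M$ is given $m$ independent decisions drawn from $\nu$, together with their outcomes. Define
\[
\EstI(T)=1\vee\max_{m\le T}\ \sup_{\nu}\ m\cdot\inf_{\widehat M}\ \sup_{M\in\cM}\ \E^M\E_{\pi\sim\nu}D^2_\pi(M,\widehat M).
\]
Let $\mathcal N_2(\eta)$ be the supremum over $\nu$ of the $\eta$-covering number of $\cM$ in the metric $(\E_{\pi\sim\nu}D^2_\pi)^{1/2}$. We call $\log\mathcal N_2$ the \emph{uniform entropy}. This metric is the Hellinger distance between the joint laws of a decision and its outcome, so the following classical result applies.

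\begin{fact}[\citealp{lecam,birge}]\label{fact}
For all $\nu$, $m$ and $\eta>0$, there is an estimator with values in a finite subset of $\cM$ such that
$\sup_{M}\E^M\E_{\pi\sim\nu}D^2_\pi(M,\widehat M)\le C\big(\eta^2+(1+\log\mathcal N_2(\eta))/m\big)$.
\end{fact}

Consequently,
\begin{equation}\label{eq:entropy}
\EstI(T)\le C\inf_{\eta>0}\big\{1+\log\mathcal N_2(\eta)+\eta^2T\big\}.
\end{equation}
This is the estimation term of \citet[Theorem 3.4]{fkqr} with uniform entropy in place of sup-norm entropy. For example, Bernoulli outcomes whose means form a class of pseudo-dimension $d$ have $\EstI(T)=O(d\log T)$ by the packing bound of \citet{haussler}.

\paragraph{Online reward regression.}
Consider predictors $\hat f_t:\Pi\to[0,1]$ computed from the first $t-1$ rounds, and set
\[
\EstS(T)=1\vee\inf_{(\hat f_t)}\ \sup_{M\in\cM,\ \text{algorithms}}\ \E^M\sum_{t=1}^T\big(\hat f_t(\pi_t)-f^M(\pi_t)\big)^2 .
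\]
Since $|f^M(\pi)-f^{M'}(\pi)|\le D_\pi(M,M')$, an online estimator with expected cumulative Hellinger error $\EstH$ gives $\EstS\le1\vee\EstH$. Returning its estimate from a random round gives $\EstI\le1\vee\EstH$.

\paragraph{Hellinger variance.}
$V_\mu(\pi)$ is the variance, in $L^2$, of the square root of the density of $M(\pi)$ under $M\sim\mu$. Hence it lies in $[0,1]$ and is concave in $\mu$. For every model $\Mbar$ and every $A\subseteq\cM$ with $\mu(A)>0$,
\begin{equation}\label{eq:variance}
V_\mu(\pi)\le\E_{M\sim\mu}D^2_\pi(M,\Mbar)
\qquad\text{and}\qquad
\mu(A)\,V_{\mu(\cdot\mid A)}(\pi)\le V_\mu(\pi).
\end{equation}

\paragraph{Minimax duality.}
We use the minimax theorem in the following form. For a finite set $\cM$ and a bounded convex set $X\subset\mathbb R^{\cM}$, we have $\sup_{x\in X}\min_Mx_M=\min_\mu\sup_{x\in X}\E_{M\sim\mu}x_M$. It applies to the success probabilities of algorithms, because algorithms can be mixed.

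\section{A Theory of Learnability Under Uniform Entropy}\label{sec:main}

We first treat regret, then sample complexity, and then learnability.

\subsection{Lower Bound: Every Algorithm Induces a Coherent Plan}

\begin{theorem}[Main lower bound]\label{thm:lower}
For every class $\cM$,
\[
\Reg(T)\ge T\cdot\mdec_{1/(66\sqrt T)}(\cM).
\]
\end{theorem}

The theorem needs no localization or regularity condition. The next result shows that it contains the lower bound in \eqref{eq:old}, up to constants and an additive $O(\sqrt T)$.

\begin{proposition}\label{prop:compare}
For every finite class $\cM$ and every $\eps>0$, we have $\dec_{\eps/2}(\cM)\le12\,(\mdec_\eps(\cM)+\eps)$.
\end{proposition}

\paragraph{Proof sketch for Theorem \ref{thm:lower}.}
Let $q_M$ be the algorithm's average decision distribution under $M$. While the posterior remains close to the prior, each decision that the algorithm plays is played under a majority of models. Either this lasts for much of the horizon, or these shared decisions carry enough information to move the posterior.

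\subsection{Upper Bound: Classical Estimation Sets the Radius}

\begin{theorem}[Main upper bound]\label{thm:upper}
Let $\cM$ be finite, of any size, and let $\bar\eps=\sqrt{80\,\EstI(T)/T}$. Then
\[
\Reg(T)\le C\log^4(T)\cdot\Big(T\cdot\mdec_{\bar\eps}(\cM)+\EstI(T)+\sqrt{T\cdot\EstS(T)}\Big).
\]
\end{theorem}

To see the size of the remaining gap, let $R(T)=\max_{t\le T}\,t\cdot\mdec_{1/(66\sqrt t)}(\cM)$. The minimax regret is non-decreasing in $T$, and a choice of $t$ of order $T/\EstI(T)$ gives a radius of at least $\bar\eps$. The two theorems therefore yield
\[
R(T)\ \le\ \Reg(T)\ \le\ C\log^4(T)\cdot\Big(\EstI(T)\,\big(R(T)+1\big)+\sqrt{T\cdot\EstS(T)}\Big).
\]

\paragraph{Proof sketch.}
By duality we may assume that $\Mstar$ is drawn from a known prior. When no decision looks good, coherence provides informative experiments inside the majority's budget. We sample a suitable part of them i.i.d.\ until the posterior variance on that part is halved. This costs about $\EstI$ times the budget of the part. The posterior moves, so the parts change adaptively. However, each unit of the \emph{true} model's budget can have its variance halved only $O(\log T)$ times before the variance becomes negligible. A concave potential makes this accounting precise (Lemma \ref{lem:batch}). It replaces the entropy of the posterior, which is the usual source of $\log|\cM|$.

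\paragraph{Infinite model classes.}
The bound does not involve $|\cM|$ or $|\Pi|$, and its right-hand side can only decrease on passing to a subclass. For an arbitrary class it therefore bounds the Bayesian regret under every finitely supported prior. It bounds $\Reg(T)$ whenever the minimax and worst-case Bayesian regrets agree, which is also the hypothesis of Theorem 3.6 of \citet{fkqr}.

\subsection{Tighter Guarantees for Sample Complexity}

When exploration is not penalized, the term $\EstS$ disappears and it suffices to consider pairs of models.

\begin{definition}[Overlap DEC]
Given a plan $(q_M)$, call $M$ and $M'$ \emph{$\eps$-close} if
\[
\sum_\pi\min\{q_M(\pi),q_{M'}(\pi)\}\,D^2_\pi(M,M')\le\eps^2 .
\]
The \emph{overlap DEC} $\odec_\eps(\cM)$ is the infimum of all $\Delta$ for which there are a plan $(q_M)$ and output distributions $(p_M)$ such that $\Prob_{\pi\sim p_{M'}}(g^M(\pi)\le\Delta)\ge\frac12$ whenever $M$ and $M'$ are $\eps$-close.
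\end{definition}

If the minimum is replaced by $q_{M'}(\pi)$, one obtains a quantile form of the DEC \citep{chen} with reference model $M'\in\cM$.

\begin{theorem}[Sample complexity]\label{thm:pac}
For every class $\cM$,
\[
\Risk(T)\ge\tfrac14\,\odec_{1/(6\sqrt T)}(\cM).
\]
For every finite class, with $\bar\eps=\sqrt{C\,\EstI(T)\log^3(T)/T}$,
\[
\Risk(T)\le\odec_{\bar\eps}(\cM)+2\bar\eps .
\]
\end{theorem}

\subsection{Learnability}

The last result holds for arbitrary infinite classes. Its algorithm is explicit and does not use duality.

\begin{theorem}[Learnability]\label{thm:learn}
Let $\cM$ be any class with $\log\mathcal N_2(\eta)=O(\eta^{-a})$ for some $a>0$. The following are equivalent.
\begin{enumerate}
\item $\Reg(T)=O(T^p)$ for some $p<1$.
\item $\odec_\eps(\cM)=O(\eps^b)$ as $\eps\to0$, for some $b>0$.
\end{enumerate}
\end{theorem}

The corresponding result of \citet[Theorem 3.5]{fkqr} requires polynomial entropy in the supremum norm.

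\section{An Illustrative Example: Ordered Search}\label{sec:example}

Let $\Theta$ be a countable ordered set, and let each $\theta\in\Theta$ have a label $k(\theta)$. There is one deterministic model for each $\theta$, and there are two kinds of decisions.
\begin{itemize}
\item A \emph{query} $x\in\Theta$ gives reward $0$ and reveals whether $x<\theta$, $x=\theta$ or $x>\theta$.
\item An \emph{arm} $k$, one for each label, gives reward $\I\{k=k(\theta)\}$ and no observation.
\end{itemize}
Let $\cM_{d,K}$ be the class in which $\Theta=[4^d]\times[K]$ is ordered lexicographically and the label is the second coordinate.

\begin{proposition}\label{prop:search}
Every ordered search class has $\mathcal N_2(\eta)=O(\eta^{-4})$, $\EstS(T)=1$ and $\dec_\eps\le2\eps^2$. However, if $K\ge4\vee\eps^{-2}$, then
\[
\mdec_\eps(\cM_{d,K})\ge\min\{1/16,\ d\eps^2/8\}.
\]
\end{proposition}

\begin{proof}
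\emph{Estimation.} Given $\nu$, split $\Theta$ into $O(\eta^{-2})$ intervals, each of which is a single point or has query mass at most $\eta^2/4$. Put all arms of mass at most $\eta^2/8$ in one group, and each other arm in its own group. Two models with the same interval and the same group differ on a set of decisions of mass at most $\eta^2/2$, so they are within distance $\eta$. For rewards, predict zero on every decision that has not yet paid. This makes at most one mistake.

\emph{The DEC.} We may assume $2\eps^2\le1$. Let $\Mbar$ be the mixture under a prior $\mu$, and let $x$ be a median of $\theta$ under $\mu$. Let $p$ query $x$ with probability $2\eps^2$ and otherwise play the best arm for $\Mbar$. Then $\E_p\,g^{\Mbar}\le2\eps^2$. If the outcome of $M$ at $x$ has probability at most $1/2$ under $\Mbar$, then $D_x^2(M,\Mbar)\ge2-\sqrt2>1/2$, and $M$ violates the constraint. Otherwise the outcome must be ``$=$'', so $\mu(M)>1/2$. The best arm for $\Mbar$ is then optimal for $M$, and $\E_p\,g^M\le2\eps^2$.

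\emph{The majority DEC.} Take a coherent plan with value $\Delta<1/16$. Each $q_\theta$ puts mass at most $\Delta$ outside the arm $k(\theta)$. By the definition of the median, for every prior $\mu$, decision $\pi$ and set $B$ with $\mu(B)\le1/4$,
\begin{equation}\label{eq:median}
q_\mu(\pi)\le4\,\E_{\theta\sim\mu}\big[q_\theta(\pi)\,\I\{\theta\notin B\}\big].
\end{equation}
Split $[4^d]$ into four equal intervals recursively. This gives nested blocks $\Theta=J_0(\theta)\supset\dots\supset J_d(\theta)$ containing $\theta$, each the product of an interval with $[K]$. Let $\mu$ be uniform on a block $J$ of depth $i<d$.

Applying \eqref{eq:median} with $B=\{\theta:k(\theta)=\pi\}$ gives $|q_\mu|\le4\Delta<1/4$. Hence $\sum_\pi q_\mu(\pi) V_\mu(\pi)>\eps^2$. Arms have $V_\mu\le2/K$, so they contribute at most $\eps^2/2$ to this sum. Queries outside $J$ have $V_\mu=0$. Thus the queries in $J$ have $q_\mu$-mass at least $\eps^2/2$.

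Now apply \eqref{eq:median} to each query $x\in J$ with $B=\{\theta:x\in J_{i+1}(\theta)\}$. This gives
\[
\E_{\theta\sim\mu}\,q_\theta\big(J_i(\theta)\setminus J_{i+1}(\theta)\big)\ge\eps^2/8 .
\]
Average over the blocks of depth $i$ and sum over $i$. For fixed $\theta$ these sets of queries are disjoint, so $\Delta\ge d\eps^2/8$.
\end{proof}

\paragraph{Consequences.}
Take $K=66^2T$ and $\log T\le d\le T$. Theorem \ref{thm:lower} gives $\Reg(T)=\Omega(d)$, and binary search attains $O(d)$. The lower bound in \eqref{eq:old} is only $O(1)$. The fractional covering number of \citet{chen} is at most $K$, so its logarithm is only $O(\log T)$.

For $d=T$ the regret is linear, while $\EstI(T)=O(\log T)$ by \eqref{eq:entropy}. So the upper bound in \eqref{eq:new} is false with $\dec$ in place of $\mdec$.

Finally, concatenate these ordered sets over all $T$, with disjoint labels. The added decisions give no reward or information on any one part, so the lower bound is unchanged. The result is a single class with linear regret, logarithmic uniform entropy and $\dec_\eps\le2\eps^2$. Thus Theorem \ref{thm:learn} is also false for the DEC.

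\section{Additional Related Work}\label{sec:related}

\paragraph{The estimation gap.}
\citet{chen} close the gap up to polynomial factors for convex classes. \citet{cr} and \citet{lwz} reduce the estimation term by grouping models, at the price of convexifying each group. \citet{xu} obtains matching information-theoretic bounds under calibration and growth conditions. Offline regression is known to suffice for stochastic contextual bandits \citep{slx,qz}, and \citet{fhqr} convert offline estimators into online ones at a cost that depends on the size of the class. To our knowledge, no earlier result for general classes has a gap controlled by i.i.d.\ estimation.

\paragraph{Adversary bounds.}
For noiseless queries, the minimum of two query distributions appears in the classical adversary bound of \citet{aaronson} and \citet{lm}. The overlap DEC is a Hellinger version of that quantity, and the lower bound in Theorem \ref{thm:pac} follows their idea. Our contribution there is the converse. In replacing a log-cardinality by a VC-type quantity, it is analogous to the set cover guarantee of \citet{bg}.

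\paragraph{Proof techniques.}
Proving minimax upper bounds through a Bayesian algorithm and a concave potential follows \citet{rvr} and \citet{ls}. In Theorem \ref{thm:learn}, the distribution $q_{\Mstar}$ acts as an unknown dominating measure. This idea comes from coverability \citep{xie} and smoothed online learning \citep{brs}.

\section{Discussion}\label{sec:discussion}

The gap in the DEC theory has two sources. One is classical estimation, which is present even without interaction. The other is the succession of experiments that one model can force on the learner, and it can be moved into the lower bound. Our results have the following limitations.
\begin{itemize}
\item \emph{Reward regression.} We have not removed $\sqrt{T\cdot\EstS}$ from Theorem \ref{thm:upper}. When this term dominates, uniform entropy gives only the polynomial characterization of regret in Theorem \ref{thm:learn}.
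\item \emph{Comparison of upper bounds.} We reduce the distance between the two bounds. Our upper bound uses a larger coefficient and more logarithmic factors than \eqref{eq:old}, so it need not be smaller for a given class. One can use the better of the two.
\item \emph{Computation.} The upper bounds in Theorems \ref{thm:upper} and \ref{thm:pac} use duality. An explicit frequentist algorithm with these rates would be of interest.
\end{itemize}

\appendix

\section{Technical Tools}

\subsection{Harmonic Means of Likelihood Ratios}

Fix an algorithm and draw $\Mstar$ from a prior $\mu$. Let $\mathcal H_t$ be the history after $t$ rounds and $\mu_t$ the posterior. For $M$ in the support of $\mu$, put $\Lambda_t^M=\mu_t(M)/\mu(M)$. This is the likelihood ratio of $\mathcal H_t$ under $M$ with respect to its marginal law. In particular, $\E_{M\sim\mu}\Lambda_t^M=1$, and the average decision distribution under $M$ satisfies
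\begin{equation}\label{eq:average}
q_M(\pi):=\frac1T\sum_{t=1}^T\Prob^M(\pi_t=\pi)=\frac1T\,\E\sum_{t=1}^T\Lambda_{t-1}^M\,\I\{\pi_t=\pi\}.
\end{equation}
Let $\phi(x_1,\dots,x_k)=k/\sum_ix_i^{-1}$ be the harmonic mean, set to zero if some $x_i=0$. It is concave and positively homogeneous. It is bounded by the arithmetic mean and by $k\min_ix_i$.

\begin{lemma}\label{lem:harmonic}
Let $M_1,\dots,M_k$ be in the support of $\mu$, and let $\phi_t=\phi(\Lambda_t^{M_1},\dots,\Lambda_t^{M_k})$. Then
\[
\phi_{t-1}-\E[\phi_t\mid\mathcal H_{t-1},\pi_t]\le\phi_{t-1}\sum_{i<j}D^2_{\pi_t}(M_i,M_j).
\]
\end{lemma}

\begin{proof}
We may assume that every $x_i=\Lambda_{t-1}^{M_i}$ is positive. Let $m_i$ be the density of $M_i(\pi_t)$ with respect to a common measure, and let $w_i=x_i^{-1}/\sum_jx_j^{-1}$. Define $A=\sum_iw_im_i$ and $H=(\sum_iw_i/m_i)^{-1}$. By Bayes' rule and homogeneity,
\[
\E[\phi_t\mid\mathcal H_{t-1},\pi_t]=\int\phi(x_1m_1,\dots,x_km_k)=\phi_{t-1}\int H .
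\]
Fix a point, and let $a=\min_im_i$ and $b=\max_im_i$. We use the inequality $A-H\le(\sqrt b-\sqrt a)^2$ of \citet{sm}. It is trivial if $a=0$. Otherwise, averaging $m_i+ab/m_i\le a+b$ gives $A+ab/H\le a+b$, and $H+ab/H\ge2\sqrt{ab}$. Hence $A-H\le\sum_{i<j}(\sqrt{m_i}-\sqrt{m_j})^2$. Integrate and use $\int A=1$.
\end{proof}

\subsection{A Potential for Batched Exploration}

Let $\cM$ be finite and write $\mathsf E=\EstI(T)$. Fix a plan $(q_M)$, a real number $n\ge2$ with $80n\mathsf E\le T$, and a cost function $c:\cM\times\Pi\to[1/n,2]$.

We divide each budget $nq_M$ into layers. Let $Z=\Pi\times(0,\infty)$, with the product of counting and Lebesgue measure. For $z=(\pi,u)$ and a prior $\mu$, write $V_\mu(z)=V_\mu(\pi)$ and define
\[
A_z=\{M:nq_M(\pi)\ge u\},\qquad
\alpha_\mu(z)=\mu(A_z),\qquad
a_\mu(z)=\E_{M\sim\mu}\big[\I\{M\in A_z\}\,c(M,\pi)\big].
\]
Where $\alpha_\mu>0$, let $c_\mu=a_\mu/\alpha_\mu$ be the mean cost given $A_z$. Then
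\begin{equation}\label{eq:mass}
\int_Z\alpha_\mu=n,\qquad\int_Za_\mu\le n\bar c,\qquad\text{where }\bar c=\max_M\E_{\pi\sim q_M}c(M,\pi).
\end{equation}
A \emph{batch} $(\nu,m)$ draws $m$ independent points from a distribution $\nu$ on $Z$ and plays their decisions.

\begin{lemma}\label{lem:batch}
There is a function $\Psi$ on priors, with $0\le\Psi\le Cn\bar c\log n$, that has the following properties.
\begin{enumerate}
\item If $\Mstar\sim\mu$ and $\mu'$ is the posterior after any experiment, then $\E\Psi(\mu')\le\Psi(\mu)$.
\item Suppose that $G\subseteq Z$ satisfies $\alpha_\mu\ge1/(8n)$ on $G$ and $\int_G\alpha_\mu V_\mu\ge1/8$. Then there is a batch $(\nu,m)$ with $\nu(G)=1$ and $m\ge1$ whose posterior $\mu'$ satisfies
\[
m\cdot\E_{z\sim\nu}c_\mu(z)\le C\,\mathsf E\log n\cdot\big(\Psi(\mu)-\E\Psi(\mu')\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h(x)=\log(1+\min\{x,256n^3\})$. Put $\psi(a,V)=a\cdot h(32nV/a)$, with $\psi(0,V)=0$, and
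\[
\Psi(\mu)=\int_Z\psi\big(a_\mu(z),V_\mu(z)\big)\,dz .
\]
The bound on $\Psi$ follows from \eqref{eq:mass}. As the perspective of a bounded, concave, non-decreasing function, $\psi$ is jointly concave and non-decreasing in $V$.

Abbreviate $a=a_\mu$, $V=V_\mu$ and $V'=\E V_{\mu'}$. We have $\E a_{\mu'}=a$ by linearity and $V'\le V$ by concavity. By Jensen's inequality, at every $z$,
\begin{equation}\label{eq:jensen}
\E\,\psi(a_{\mu'},V_{\mu'})\le\psi(a,V')\le\psi(a,V).
\end{equation}
This proves the first property.

\emph{Choice of the batch.} Remove from $G$ the points with $V<1/(16n)$. By \eqref{eq:mass}, the integral of $\alpha_\mu V$ over the remainder is at least $1/16$. On the remainder, the ratio $\rho=V/c_\mu$ lies in $[1/(32n),n]$, and $\alpha_\mu V=a\rho$. Split this range into $L=O(\log n)$ dyadic intervals. For one of them, say $[\beta,2\beta)$, the set $B$ of remaining points with $\rho\in[\beta,2\beta)$ satisfies $\int_Ba\rho\ge1/(16L)$. Define
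\[
S=\int_Ba,\qquad U=\int_B\frac aV,\qquad \nu(dz)=\frac{a(z)\,\I\{z\in B\}}{U\,V(z)}\,dz,\qquad m=\Big\lceil\frac{4\mathsf EU}{S}\Big\rceil .
\]
Then $\beta S\ge1/(32L)$. Since $1\le U/S\le16n$, we have $m\le5\mathsf EU/S\le T$. The cost of the batch is
\begin{equation}\label{eq:cost}
m\cdot\E_\nu c_\mu=\frac mU\int_B\frac a\rho\le\frac{5\mathsf E}{\beta}\le160\,\mathsf ELS .
\end{equation}

\emph{Decrease of the potential.} By \eqref{eq:variance}, $V'(\pi)\le\E D^2_\pi(\Mstar,\widehat M)$ for every estimator $\widehat M$ computed from the batch. The decisions in the batch are i.i.d., so $\E_\nu V'\le\mathsf E/m$. This gives
\[
\int_Ba\,\frac{V'}{V}\le\frac{U\mathsf E}{m}\le\frac S4 .
\]
By Markov's inequality, the set $B'=\{z\in B:V'\le V/2\}$ has $\int_{B'}a\ge S/2$.

On $B$ we have $1/(8n^2)\le a\le2$ and $1/(16n)\le V\le1$. So $x=32nV/a$ lies in $[1,256n^3]$, and $h(x)-h(x/2)\ge\log(4/3)\ge1/4$. Integrating \eqref{eq:jensen} over $Z$ gives $\Psi(\mu)-\E\Psi(\mu')\ge S/8$. Combine this with \eqref{eq:cost}.
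\end{proof}

Suppose that an algorithm interleaves such batches with other experiments, each time using the current posterior as $\mu$. Telescoping the potential gives
\begin{equation}\label{eq:total}
\E\sum_{\text{batches}}m\cdot\E_{z\sim\nu}c_\mu(z)\le C\,\mathsf E\,n\,\bar c\,\log^2n .
\end{equation}

\subsection{Searching for the Optimal Value}

The \emph{shortfall} of a run at level $v$ after $t$ rounds is $\sum_{s\le t}(v-r_s)$.

\begin{lemma}\label{lem:search}
Let $B\ge2\sqrt{T\log T}$ be an integer. Suppose that for each $v\le1$ there is an algorithm $\mathcal A_v$ with the following property: under every $M$ with $v_M\ge v$, its shortfall at level $v$ exceeds $B$ within $T$ rounds with probability at most $1/2$. Then $\Reg(T)\le CB\log^2T$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil2\log_2T\rceil$, and start in stage $j=1$ with $u=1$. A \emph{trial} runs a new copy of $\mathcal A_v$ with $v=u-2^{-j}$. It fails as soon as its shortfall exceeds $B$, and succeeds if it completes $2^jB$ rounds without failing. After a success, move to stage $j+1$. After $\ell$ consecutive failures at the same level, replace $u$ by $v$. Stop when $T$ rounds have been played in total.

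Write $v^\star=v_{\Mstar}$. A level $v\le v^\star$ fails $\ell$ times in a row with probability at most $T^{-2}$. So with probability at least $1-1/T$, we have $u\ge v^\star$ throughout. By the Azuma--Hoeffding inequality, with probability at least $1-1/T$ the sum of $r_t-f^{\Mstar}(\pi_t)$ over every interval of rounds is at most $B$. Assume that both events hold.

Over any trial, the sum of $v^\star-r_t$ is at most $(B+1)+2^{-j}\cdot2^jB=2B+1$. A success in stage $j$ has average reward at least $v-2^{-j}$, which implies $v^\star\ge u-3\cdot2^{-j}$. Hence $u$ is lowered at most six times in stage $j+1$. It is lowered at most twice in stage $1$. Each stage thus has at most $7\ell$ trials, and there are at most $1+\log_2T$ stages. The regret is at most $7\ell(1+\log_2T)(2B+1)+B$. The excluded events add at most $2$ to its expectation.
\end{proof}

\section{Proofs from Section \ref{sec:main}}

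\subsection{Proofs for Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix an algorithm and define $q_M$ by \eqref{eq:average}. Its expected regret under $M$ is $T\,\E_{q_M}g^M$, so it suffices to show that $(q_M)$ is $\eps$-coherent for $\eps=1/(66\sqrt T)$. Fix a prior $\mu$, and for a vector $\lambda=(\lambda^M)$ define the concave function
\[
F(\lambda)=\E_{M_1,M_2,M_3\sim\mu}\,\phi(\lambda^{M_1},\lambda^{M_2},\lambda^{M_3}).
\]
We have $F(\Lambda_0)=1$ and $F(\Lambda_t)\le1$.

\emph{Step 1: if $\lambda\ge0$, $\E_\mu\lambda^M=1$ and $F(\lambda)\ge59/60$, then $\mu(\lambda^M\ge1/2)\ge1/2$.} By Cauchy--Schwarz with weights $(2/5,2/5,1/5)$, we have $\phi(x,y,z)\le(12x+12y+3z)/25$. Therefore
\[
\frac{x+y+z}{3}-\phi(x,y,z)\ge\I\{x,y<1/2\}\cdot\frac{16z-11}{75}.
\]
Taking expectations gives $1-F(\lambda)\ge\mu(\lambda^M<1/2)^2/15$, which proves the claim.

\emph{Step 2: early decisions belong to the majority.} Let $\tau$ be the first $t$ with $F(\Lambda_t)<59/60$, or $T$ if there is none. Put $w(\pi)=\E\sum_{t\le\tau}\I\{\pi_t=\pi\}$. If $w(\pi)>0$, consider
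\[
\lambda=\frac1{w(\pi)}\,\E\sum_{t\le\tau}\Lambda_{t-1}\,\I\{\pi_t=\pi\}.
\]
This is an average of vectors with mean one and $F\ge59/60$, so Step 1 applies to it by concavity. By \eqref{eq:average}, $Tq_M(\pi)\ge\lambda^Mw(\pi)$. Hence
\begin{equation}\label{eq:dominate}
q_\mu(\pi)\ge\frac{w(\pi)}{2T}\qquad\text{for all }\pi .
\end{equation}

\emph{Step 3: moving the posterior requires information.} Apply Lemma \ref{lem:harmonic} with $k=3$. In the term for the pair $(M_1,M_2)$, bound $\phi_{t-1}$ by $3\Lambda_{t-1}^{M_3}$, which has mean $3$ under $M_3\sim\mu$. Treating the other two pairs in the same way gives
\[
F(\Lambda_{t-1})-\E[F(\Lambda_t)\mid\mathcal H_{t-1},\pi_t]\le18\,V_\mu(\pi_t).
\]
Sum over $t\le\tau$ and use \eqref{eq:dominate}:
\[
\frac{\Prob(\tau<T)}{60}\le1-\E F(\Lambda_\tau)\le36\,T\sum_\pi q_\mu(\pi)V_\mu(\pi).
\]
If the last sum is at most $\eps^2$, then $\Prob(\tau<T)\le2160/66^2<1/2$. In that case $|w|=\E\tau\ge T/2$, and \eqref{eq:dominate} gives $|q_\mu|\ge1/4$.
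\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:pac}]
Take an algorithm with worst-case risk $\rho$. Define $q_M$ by \eqref{eq:average}, and let $p_M$ be the law of $\hat\pi$ under $M$. By Markov's inequality, $p_M(g^M\le4\rho)\ge3/4$.

Let $M\ne M'$ be $\eps$-close with $\eps=1/(6\sqrt T)$, and let $\mu$ be uniform on them. Apply Lemma \ref{lem:harmonic} with $k=2$. Using $\phi\le2\min$ and \eqref{eq:average},
\[
1-\E\phi_T\le2T\sum_\pi\min\{q_M(\pi),q_{M'}(\pi)\}D^2_\pi(M,M')\le\frac1{18}.
\]
Since $\Lambda_T^M+\Lambda_T^{M'}=2$, we have $1-\phi_T=(\Lambda_T^M-1)^2$. The total variation distance between the two laws of $\mathcal H_T$ is therefore $\E|\Lambda_T^M-1|\le1/4$. It follows that $p_{M'}(g^M\le4\rho)\ge1/2$, and so $\odec_\eps(\cM)\le4\rho$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
Take an $\eps$-coherent plan with value $\Delta$, and fix $\Mbar\in\mathrm{co}(\cM)$. Let $v=v_{\Mbar}+9(\Delta+\eps)$ and $\cM'=\{M\in\cM:v_M\ge v\}$.

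For a prior $\mu$ on $\cM'$, put $d(\pi)=\E_{M\sim\mu}D^2_\pi(M,\Mbar)$ and $I=\sum_\pi q_\mu(\pi)d(\pi)$. The set $A_\pi=\{M:q_M(\pi)\ge q_\mu(\pi)\}$ has probability at least $1/2$. Averaging $v-f^{\Mbar}(\pi)\le g^M(\pi)+D_\pi(M,\Mbar)$ over this set gives
\[
v-f^{\Mbar}(\pi)\le2\,\E_{M\sim\mu}\big[\I\{M\in A_\pi\}\,g^M(\pi)\big]+\sqrt{2d(\pi)}.
\]
Markov's inequality gives $|q_\mu|\le2$, so by Cauchy--Schwarz,
\begin{equation}\label{eq:compare}
\sum_\pi q_\mu(\pi)\big(v-f^{\Mbar}(\pi)\big)\le2\Delta+2\sqrt I .
\end{equation}
If $I\le\eps^2$, then \eqref{eq:variance} and coherence imply $|q_\mu|\ge1/4$. The left side of \eqref{eq:compare} is then at least $9(\Delta+\eps)/4$, a contradiction. So $I>\eps^2$.

The measure $\eps^2q_\mu/(2I)$ has mass at most one. Complete it to a distribution $p$ using an $\eps$-optimal decision for $\Mbar$. Then $\E_p\,d\ge\eps^2/2$, and \eqref{eq:compare} gives $\E_p\,g^{\Mbar}\le\Delta+2\eps$.

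By minimax duality, there is a single $p$ with $\E_p\,g^{\Mbar}\le\Delta+2\eps$ and $\E_pD^2_\pi(M,\Mbar)>\eps^2/4$ for all $M\in\cM'$. This also holds trivially if $\cM'$ is empty. Any model within radius $\eps/2$ of $\Mbar$ then has $v_M<v$, so its regret under $p$ is at most $9(\Delta+\eps)+(\Delta+2\eps)+\eps/2\le12(\Delta+\eps)$.
\end{proof}

\subsection{Proofs for Upper Bounds}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\mathsf E=\EstI(T)$ and $n=\bar\eps^{-2}=T/(80\mathsf E)$. If $n<2$, the bound follows from $\Reg(T)\le T$. Otherwise, take an $\bar\eps$-coherent plan with value $\Delta$. Apply Lemma \ref{lem:batch} with $c(M,\pi)=g^M(\pi)+1/n$, so that $\bar c=\Delta+1/n$.

We construct the algorithms required by Lemma \ref{lem:search}. Fix a level $v$ and a prior supported on $\{M:v_M\ge v\}$. If this set is empty, any algorithm will do. Given the current posterior $\mu$, let $f_\mu(\pi)$ and $\sigma_\mu(\pi)$ be the mean and standard deviation of $f^M(\pi)$ under $M\sim\mu$. Let
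\[
G=\{z:\alpha_\mu(z)\ge1/2\}=\{(\pi,u):u\le nq_\mu(\pi)\}.
\]
The algorithm repeats the following step.
\begin{enumerate}
\item[(a)] If some $\pi$ has $v-f_\mu(\pi)\le8\bar c+3\sigma_\mu(\pi)$, play it once.
\item[(b)] Otherwise, play the batch that Lemma \ref{lem:batch} provides for $\mu$ and $G$.
\end{enumerate}

\emph{The batch exists.} For $z=(\pi,u)\in G$, average the inequality $v-f_\mu(\pi)\le g^M(\pi)+f^M(\pi)-f_\mu(\pi)$ over $M\in A_z$. Since $\mu(A_z)\ge1/2$, this gives
\begin{equation}\label{eq:charge}
v-f_\mu(\pi)\le c_\mu(z)+2\sigma_\mu(\pi).
\end{equation}
In case (b) it follows that
\begin{equation}\label{eq:caseb}
c_\mu(z)>8\bar c+\sigma_\mu(\pi)\qquad\text{for all }z\in G .
\end{equation}
On the other hand, $\int_Gc_\mu\le2\int_Za_\mu\le2n\bar c$. So the measure of $G$, which is $n|q_\mu|$, is less than $n/4$. Coherence now gives
\[
\int_G\alpha_\mu V_\mu\ge\frac n2\sum_\pi q_\mu(\pi)V_\mu(\pi)>\frac12,
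\]
and Lemma \ref{lem:batch} applies.

\emph{The expected shortfall is small.} Let $W=\sum_{t\le T}(v-f^{\Mstar}(\pi_t))_+$. For every $\pi$,
\[
\E_{M\sim\mu}\big(v-f^M(\pi)\big)_+\le\big(v-f_\mu(\pi)\big)_++\sigma_\mu(\pi).
\]
In case (a), the right side is at most $8\bar c+4\sigma_\mu(\pi)$. For a point $z$ of a batch, it is at most $4c_\mu(z)$ by \eqref{eq:charge} and \eqref{eq:caseb}. If the last batch runs past round $T$, we count all of it.

In case (a), $\mu$ is the posterior $\mu_{t-1}$ given all earlier rounds. The posterior mean minimizes squared error, so $\E\sum_{t\le T}\sigma^2_{\mu_{t-1}}(\pi_t)\le\EstS(T)$. By Cauchy--Schwarz and \eqref{eq:total},
\[
\E W\le8T\bar c+4\sqrt{T\,\EstS(T)}+C\,\mathsf En\bar c\log^2n\ \le\ B_0:=C\log^2(T)\,(T\Delta+\mathsf E)+4\sqrt{T\,\EstS(T)} .
\]

\emph{Removing the prior.} By Markov's inequality, $W>6B_0$ with probability at most $1/6$. By Kolmogorov's maximal inequality, the partial sums of $f^{\Mstar}(\pi_t)-r_t$ ever exceed $2\sqrt T$ with probability at most $1/16$. So the shortfall ever exceeds $B=\lceil6B_0+3\sqrt{T\log T}\rceil$ with probability less than $1/3$.

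This holds for every prior on $\{M:v_M\ge v\}$. By minimax duality, there is one algorithm $\mathcal A_v$ for which the probability is at most $1/2$ under each such model. Apply Lemma \ref{lem:search} and take the infimum over coherent plans.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:pac}]
We may assume $\bar\eps<1/2$. Let $\mathsf E=\EstI(T)$, $n=\bar\eps^{-2}$ and $\Delta>\odec_{\bar\eps}(\cM)$, and take $(q_M)$ and $(p_M)$ from the definition. Apply Lemma \ref{lem:batch} with $c\equiv1$.

Suppose that two independent draws from the posterior $\mu$ are $\bar\eps$-close with probability less than $1/2$. Then
\[
\int_Z\E_{M,M'\sim\mu}\big[\I\{M,M'\in A_z\}\,D^2_\pi(M,M')\big]\,dz
=n\,\E_{M,M'\sim\mu}\sum_\pi\min\{q_M(\pi),q_{M'}(\pi)\}\,D^2_\pi(M,M')\ge\frac12 .
\]
Let $G=\{z:\alpha_\mu(z)\ge1/(8n)\}$. The integrand is at most $2\alpha_\mu^2$, so by \eqref{eq:mass} the complement of $G$ contributes at most $1/4$. The integrand also equals $2\alpha_\mu^2V_{\mu(\cdot\mid A_z)}$, which is at most $2\alpha_\mu V_\mu$ by \eqref{eq:variance}. Hence $\int_G\alpha_\mu V_\mu\ge1/8$, and Lemma \ref{lem:batch} provides a batch.

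Starting from any prior, play these batches until two posterior draws are close with probability at least $1/2$. Then draw $M'$ from the posterior and return $\hat\pi\sim p_{M'}$. This decision is $\Delta$-optimal with probability at least $1/4$. By \eqref{eq:total}, the expected number of rounds is at most $N=C\mathsf En\log^2n$. Stopping after $8N$ rounds leaves a success probability of at least $1/8$. By minimax duality, some algorithm that uses at most $8N$ rounds succeeds with probability at least $1/9$ under every model.

Run this algorithm $\ell=\lceil9\log T\rceil$ times. If the constant in $\bar\eps$ is large enough, this takes at most $T/2$ rounds. With probability at least $1-1/T$, one of the outputs is $\Delta$-optimal. Play each output $\lfloor T/(2\ell)\rfloor$ times and return the one with the best average reward. By Hoeffding's inequality, the risk is at most $\Delta+1/T+C\sqrt{\ell\log(2\ell)/T}\le\Delta+2\bar\eps$.
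\end{proof}

\subsection{Proof of the Learnability Result}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
Returning the decision from a uniformly random round shows that $\Risk(T)\le\Reg(T)/T$. Since $\odec_\eps$ is non-decreasing in $\eps$, the first statement implies the second by the lower bound in Theorem \ref{thm:pac}.

For the converse, fix $\eps\in(0,1)$ and $\Delta>\odec_\eps(\cM)$, and take $(q_M)$ and $(p_M)$ from the definition. Let $J=\lceil8/\eps^2\rceil$, and let $M_1\in\cM$ be arbitrary. For $j=2,\dots,J$, draw new i.i.d.\ decisions from $\nu_j=\frac1{j-1}\sum_{i<j}q_{M_i}$, and compute an estimate $M_j\in\cM$ with
\[
\E\,\E_{\pi\sim\nu_j}D^2_\pi(M_j,\Mstar)\le\frac{\eps^2}{4J}.
\]
By Fact \ref{fact} and the entropy assumption, this takes $\mathrm{poly}(1/\eps)$ rounds in total.

Define
\[
X_j=\sum_\pi\min\{q_{M_j}(\pi),q_{\Mstar}(\pi)\}\,D^2_\pi(M_j,\Mstar),
\qquad
s_j=\min\Big\{q_{\Mstar},\ \max_{i\le j}q_{M_i}\Big\},\qquad s_0=0 .
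\]
Pointwise, $\min\{q_{M_j},q_{\Mstar}\}\le s_j\le\sum_{i<j}q_{M_i}+(s_j-s_{j-1})$. Since $D_\pi^2\le2$, we obtain
\[
\E X_j\le\frac{\eps^2}4+2\,\E\big[|s_j|-|s_{j-1}|\big].
\]
The last term telescopes and $|s_J|\le1$, so a uniformly random index $j\in[J]$ has $\E X_j\le\eps^2/2$. Then $M_j$ is $\eps$-close to $\Mstar$ with probability at least $1/2$. A draw from $p_{M_j}$ is therefore $\Delta$-optimal with probability at least $1/4$.

Repeat this procedure $\lceil4\log T\rceil$ times, and run a minimax-optimal finite-armed bandit algorithm on the outputs for the remaining rounds. This gives
\[
\Reg(T)\le\mathrm{poly}(1/\eps)\cdot\log T+T\cdot\odec_\eps(\cM)+C\sqrt{T\log T}.
\]
If $\odec_\eps(\cM)=O(\eps^b)$, then taking $\eps=T^{-\kappa}$ for a small enough $\kappa>0$ proves the first statement.
\end{proof}

\end{document}
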